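# ROSE: Stochastic Bilevel Optimization in Rank-One Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace methods for stochastic bilevel optimization (SBO) differentiate the lower-level objective along only $r$ of the $m$ row directions of a weight matrix. The bias correction behind the $\mathcal O(\varepsilon^{-2})$ guarantee of BROS divides by $r-1$. We determine what happens at $r=1$, where projected Hessians cannot detect $2\times2$ minors. No unbiased correction with bounded cost and variance exists there: one hypergradient with mean-square error $\varepsilon$ takes $\Theta(m^3\varepsilon^{-1}\log^2(1/\varepsilon))$ queries as $\varepsilon\to0$. Optimization nevertheless avoids this logarithm. We propose ROSE, which finds an $\varepsilon$-stationary point with $\mathcal O(m^3\log^2(m)\,\varepsilon^{-2})$ rank-one queries under standard smoothness assumptions, for any number of columns and layers. We also prove that every randomized algorithm needs $\Omega(m^3\varepsilon^{-2})$ rank-one queries, whereas $\mathcal O(m^2\varepsilon^{-2})$ rank-two queries to the same stochastic derivatives suffice.

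## 1 Introduction

In data reweighting, hyperparameter learning and data-mixture learning, the lower-level variable consists of weight matrices. We study the matrix SBO model of Zhang, Kong, Zhang and Yuan [1]:

$$
\min_{x\in\mathbb R^{d_x}}\Phi(x):=f(x,Y^*(x)),\qquad Y^*(x)=\operatorname*{argmin}_{Y\in\mathbb R^{m\times n}}g(x,Y),\qquad m\ge2. \tag{1}
$$

An output $\hat x$ is $\varepsilon$-stationary if $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\varepsilon$. Appendix B reduces multilayer problems to (1).

**Subspace hypergradient methods.** Full-space methods such as MA-SOBA [2] reach stationarity with $\mathcal O(\varepsilon^{-2})$ stochastic gradients, Hessian-vector products (HVPs) and Jacobian-vector products (JVPs). BROS [1] keeps this order while differentiating only along directions $PW$ with $P\in\mathbb R^{m\times r}$. Derivative directions shrink with $r$, and single-level training methods already use rank one [3, 4]. The BROS correction, however, requires $r\ge2$.

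> **Limitation 1.** *Rank-one projections miss part of the Hessian, even without noise.*

For example, take $Y\in\mathbb R^{2\times2}$ and

$$
f=\tfrac12x^2+Y_{22},\qquad g_\pm=\tfrac12\|Y\|^2\pm\tfrac12\det Y-xY_{11}.
$$

The determinant vanishes on rank-one matrices. The two problems therefore have the same rank-one HVPs and JVPs everywhere. Their hypergradients are $x\mp\frac23$.

**Gradient-only methods.** Finite differences of gradients do detect the missing curvature, but they amplify noise.

> **Limitation 2.** *Gradient-only methods need $\Omega(\varepsilon^{-3})$ queries, even without projection [5, 6].*

This leaves a natural question: *at rank one, is the complexity $\varepsilon^{-2}$, $\varepsilon^{-3}$, or something in between?*

**Strain and rotation.** Our answer uses an idea from linear elasticity. Regard the lower gradient as a displacement field. Rank-one HVPs measure its strain and miss its rotation. Rotation can be recovered from the strain at surrounding points by a singular integral, which we sample. The resulting method is **ROSE** (**R**ank-**O**ne **S**train **E**stimation). Our contributions are as follows.

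**C1. The exact order for one hypergradient.** Estimating a hypergradient takes $\Theta(m^3\varepsilon^{-1}\log^2(1/\varepsilon))$ rank-one queries. This rules out an unbiased correction of the BROS type, even one that queries other points.

**C2. The optimal accuracy order for optimization.** A change in a Hessian action is cheaper to estimate than the action itself. ROSE uses this to attain $\mathcal O(m^3\log^2(m)\,\varepsilon^{-2})$, with no logarithm in $\varepsilon$ and no dependence on $n$ or $d_x$.

**C3. A separation between ranks one and two.** An $\Omega(m^3\varepsilon^{-2})$ lower bound shows that ROSE is optimal up to $\log^2m$. It also shows that halving the rank from two to one multiplies the query complexity by $\Omega(m)$.

Table 1 summarizes the results. Appendix A discusses related work.

*Table 1: Query complexity for fixed smoothness, curvature and noise constants.*

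| Information | One hypergradient | Stationary point | Reference |
|---|---|---|---|
| Full gradients only | – | $\Theta(\varepsilon^{-3})$ | [5, 6] |
| Haar subspaces, $r\ge2$ | – | $\mathcal O((m/r)^8\varepsilon^{-2})^\dagger$ | [1] |
| Rank two, sketched oracle | $\mathcal O(m^2\varepsilon^{-1})$ | $\mathcal O(m^2\varepsilon^{-2})$ | Proposition 1 |
| **Rank one, upper bound** | $\mathcal O(m^3\varepsilon^{-1}\log^2\frac m\varepsilon)$ | $\mathcal O(m^3\log^2(m)\,\varepsilon^{-2})$ | Theorems 1, 2 |
| **Rank one, lower bound** | $\Omega(m^3\varepsilon^{-1}\log^2\frac1\varepsilon)$ | $\Omega(m^3\varepsilon^{-2})$ | Theorems 2, 3 |

$^\dagger$In the noise normalization of [1], with constants that also depend on the dimensions.

**Notations.** Matrices carry the Frobenius norm $\|\cdot\|$, spectral norm $\|\cdot\|_{\rm op}$ and nuclear norm $\|\cdot\|_*$. Higher derivatives carry the induced operator norm. We write $u=(x,Y)$, $v=(x,Y,Z)$, $\mathcal H=\nabla^2_{YY}g$ and $\mathcal J=\nabla^2_{xY}g$. For a matrix $X$, $u+X$ means $(x,Y+X)$. The standard basis of $\mathbb R^m$ is $e_1,\dots,e_m$. Constants $C,c>0$ depend only on the parameters $\mu,L,\Delta,\sigma$ of Section 3.1, and $C_m$ may also depend on $m$. Throughout, $0<\varepsilon\le1$.

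## 2 Stochastic bilevel optimization via rank-one strain estimation (ROSE)

### 2.1 Hypergradients and rank-one queries

Let $Z^*(x)=\mathcal H^{-1}[\nabla_Yf]$, evaluated at $(x,Y^*(x))$. Single-loop methods [2, 7] follow the directions

$$
D_x=\nabla_xf(u)-\mathcal J(u)[Z],\qquad D_Y=\nabla_Yg(u),\qquad D_Z=\mathcal H(u)[Z]-\nabla_Yf(u).
$$

At $(x,Y^*(x),Z^*(x))$ we have $D_x=\nabla\Phi(x)$.

A rank-one query specifies $u$ and a unit vector $p\in\mathbb R^m$. It returns noisy versions of $\nabla_xf$, $p^\top\nabla_Yf$ and $p^\top\nabla_Yg$, and of the maps $z\mapsto p^\top\mathcal H[pz^\top]$ and $z\mapsto\mathcal J[pz^\top]$.

A *sweep* makes the queries $p=e_1,\dots,e_m$ at one point. For bounded $Z$, it estimates $\nabla_xf,\nabla_Yf,\nabla_Yg$ and $\mathcal J[Z]$ without bias and with variance at most $Cm$. Only $\mathcal H[Z]$ remains.

### 2.2 Recovering a Hessian action from strains

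Write $Z=\sum_j\rho_je_jz_j^\top$ with $\rho_j\ge0$ and $\|z_j\|=1$. For a fixed $j$ and $a,b\in\mathbb R^m$, define the row vectors

$$
B_u(a,b)=a^\top\mathcal H(u)[bz_j^\top],\qquad E_u(a,b)=\tfrac12\bigl(B_u(a,b)+B_u(b,a)\bigr).
$$

Then $\mathcal H(u)[Z]=\sum_{i,j}\rho_je_iB_u(e_i,e_j)$. We call $E_u$ the *strain*. For orthonormal $a,b$ and $p_\pm=(a\pm b)/\sqrt2$,

$$
E_u(a,b)=\tfrac12\bigl(B_u(p_+,p_+)-B_u(p_-,p_-)\bigr).
$$

Two queries thus give an unbiased estimate $\widehat E_u(a,b)$ with second moment at most $C$. One query suffices when $a=b$.

For $i\ne j$, draw $\varphi$ uniformly from $[0,2\pi]$ and set

$$
p=\cos\varphi\,e_j+\sin\varphi\,e_i,\qquad p'=-\sin\varphi\,e_j+\cos\varphi\,e_i,
$$

$$
\Omega_u^{ij}(s)=\frac1s\,\mathbb E_\varphi\bigl[p'^\top\nabla_Yg(u+spz_j^\top)\bigr].
$$

This is the mean rotation at radius $s$. Lemma 2 shows that $\Omega_u^{ij}(0^+)$ is the missing part of $B_u(e_i,e_j)$, and that its derivative in $s$ involves only strains.

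Given $0<\delta\le S$, independently draw $\varphi$, a uniform pair $(i,j)\in\{1,\dots,m\}^2$, and $s\in[\delta,S]$ with $\log s$ uniform. Define

$$
\mathrm{Loc}_{\delta,S}(u,Z)=m^2\rho_je_i\Bigl(\widehat E_u(e_i,e_j)-2\log(S/\delta)\,\widehat E_{u+spz_j^\top}(p,p')\Bigr), \tag{2}
$$

$$
\mathrm{Hvp}_\delta(u,Z)=\mathrm{Loc}_{\delta,1}(u,Z)+\tfrac12m^2\rho_je_i\bigl(\widehat V_+-\widehat V_-\bigr), \tag{3}
$$

where $\widehat V_\pm$ estimates $p'^\top\nabla_Yg(u\pm pz_j^\top)$. When $i=j$, only the term containing $\widehat E_u(e_i,e_i)$ is kept.

### 2.3 Tracking changes in the Hessian action

Estimator (3) covers all radii from $\delta$ to $1$, which costs a factor $\log^2(1/\delta)$ in variance. Large radii nearly cancel in a second difference. Given $v=(u,Z)$ and $v'=(u',Z')$, put $D=u'-u$. Draw an integer $t\ge0$ with probability $2^{-t-1}$, and set $S=\delta+4^t\|D\|^2/\delta$. Define

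$$
\begin{aligned}
\mathrm{Diff}_\delta(v,v')={}&2\,\mathrm{Loc}_{\delta,S}(u+2^tD,Z)-\mathrm{Loc}_{\delta,S}(u+2^{t+1}D,Z)\\
&-\mathrm{Loc}_{\delta,S}(u,Z)+\mathrm{Hvp}_\delta(u',Z'-Z).
\end{aligned}\tag{4}
$$

This uses at most 18 queries and estimates $\mathcal H(u')[Z']-\mathcal H(u)[Z]$.

Nested checkpoints keep the errors from accumulating. Define periods $\pi_0=1$ and $\pi_{l+1}=2^{\lceil\pi_l^{1/3}\rceil}\pi_l$. The *level* of $k\ge1$ is the largest $l$ for which $\pi_l$ divides $k$. Its *parent* is $k^-=\pi_{l+1}\lfloor k/\pi_{l+1}\rfloor$. For a constant $b\ge1$, set

$$
\delta_l=\frac{\sqrt\varepsilon}{2^lm},\qquad b_l=\left\lceil\frac{b\,4^lm^3\log^2(m\pi_{l+1})}{\varepsilon}\right\rceil .
$$

Let $\Pi$ be the projection onto the ball $\|Z\|\le R:=L/\mu$.

> **Algorithm 1: ROSE**
>
> Set $v^0=0$, $A^0=0$ and $K=\lceil1/\varepsilon\rceil$. For $k=0,\dots,K-1$:
>
> 1. If $k\ge1$ has level $l$, let $A^k$ be $A^{k^-}$ plus the mean of $b_l$ independent copies of $\mathrm{Diff}_{\delta_l}(v^{k^-},v^k)$.
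> 2. Form $\widehat D_x^k,\widehat D_Y^k,\widehat D_Z^k$ from the mean of $\lceil m/\varepsilon\rceil$ sweeps at $u^k$, using $A^k$ for $\mathcal H(u^k)[Z^k]$.
> 3. Set $x^{k+1}=x^k-\alpha\widehat D_x^k$, $\;Y^{k+1}=Y^k-\widehat D_Y^k/L$, and $Z^{k+1}=\Pi(Z^k-\widehat D_Z^k/L)$.
>
> Return one of $x^0,\dots,x^{K-1}$ uniformly at random.

## 3 Convergence analysis for ROSE

### 3.1 Assumptions

> **Assumption 1 (Regularity).** The maps $\nabla f$, $\nabla g$ and $\nabla^2g$ are $L$-Lipschitz in $(x,Y)$. For every $x$, $g(x,\cdot)$ is $\mu$-strongly convex and $\|\nabla_Yf(x,Y^*(x))\|\le L$. Finally, $\Phi(0)-\inf\Phi+\|Y^*(0)\|^2\le\Delta$.

> **Assumption 2 (Rank-$r$ oracle).** A query is a point $u$ and a matrix $P\in\mathbb R^{m\times r}$ with orthonormal columns. Using fresh randomness, the oracle returns:
>
> 1. unbiased estimates of $\nabla_xf$, $P^\top\nabla_Yf$ and $P^\top\nabla_Yg$, each with variance at most $\sigma^2$;
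> 2. unbiased linear estimates of $W\mapsto P^\top\mathcal H[PW]$ and $W\mapsto\mathcal J[PW]$, each with variance at most $\sigma^2\|W\|^2$ for every fixed $W$.

These are the conditions of [1], with two differences. We do not multiply $P$ by $\sqrt{m/r}$, which only rescales the noise parameters. We also let the algorithm choose both $u$ and $P$.

An oracle is *sketched* if its answers are the projections of those of a fixed full-space oracle ($P=I_m$) satisfying Assumption 2. Differentiating a minibatch loss in a subspace has this form. A sketched oracle serves all ranks with the same $\sigma$, so it lets us compare them. Our rank-one upper bounds hold for all oracles, and our lower bounds hold for sketched ones.

### 3.2 Convergence results for ROSE

> **Lemma 1 (Moments of the estimators).** Let Assumptions 1–2 hold with $r=1$, and let $0<\delta\le1$.
>
> 1. As an estimator of $\mathcal H(u)[Z]$, $\mathrm{Hvp}_\delta(u,Z)$ has bias at most $Lm\delta\|Z\|$ and second moment at most $Cm^3\|Z\|^2\log^2(e/\delta)$.
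> 2. Let $\|Z\|,\|Z'\|\le R$. As an estimator of $\mathcal H(u')[Z']-\mathcal H(u)[Z]$, $\mathrm{Diff}_\delta(v,v')$ has bias at most $Cm\delta$ and second moment at most $Cm^3\log^2(e+\|v'-v\|/\delta)$.

> **Theorem 1 (Main guarantee of ROSE).** Let Assumptions 1–2 hold with $r=1$. There are $\alpha,b$, depending only on $\mu,L,\Delta,\sigma$, for which Algorithm 1 makes at most $Cm^3\log^2(m)\,\varepsilon^{-2}$ queries and returns $\hat x$ with $\mathbb E\|\nabla\Phi(\hat x)\|^2\le C\varepsilon$.

Rescaling $\varepsilon$ gives an $\varepsilon$-stationary point.

For the lower bounds, a *standard instance* satisfies Assumptions 1–2 with a sketched oracle and $(\mu,L,\Delta,\sigma)=(\frac12,L_0,1,2)$. Here $L_0$ is a sufficiently large absolute constant. Algorithms may be adaptive and randomized, with unlimited memory.

> **Theorem 2 (Cost of one hypergradient).** Consider the task of returning $\hat h$ with $\mathbb E\|\hat h-\nabla\Phi(0)\|^2\le\varepsilon$.
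>
> 1. Under Assumptions 1–2, $Cm^3\varepsilon^{-1}\log^2(m/\varepsilon)$ rank-one queries suffice.
> 2. For each $m\ge2$ there is $\varepsilon_0(m)>0$ such that, for $\varepsilon\le\varepsilon_0(m)$, solving the task on all standard instances with $n=2m$ requires $cm^3\varepsilon^{-1}\log^2(1/\varepsilon)$ rank-one queries.

> **Theorem 3 (Lower bound for optimization).** Let $m\ge2$ and $\varepsilon\le c/m^2$. There are dimensions $n,d_x$ in which finding an $\varepsilon$-stationary point of every standard instance requires $cm^3\varepsilon^{-2}$ rank-one queries.

> **Proposition 1 (Rank two).** Under Assumptions 1–2 with a sketched oracle, $Cm^2\varepsilon^{-1}$ rank-two queries suffice for one hypergradient, and $Cm^2\varepsilon^{-2}$ suffice for an $\varepsilon$-stationary point.

**No unbiased correction at rank one.** Fix $m$ and $n=2m$. Suppose a bounded number of rank-one queries gave an unbiased estimate of $\mathcal H(u)[Z]$, with variance at most $C_m\|Z\|^2$ on all standard instances. The proof of Theorem 2(1) would then produce a hypergradient with $C_m\varepsilon^{-1}$ queries. This contradicts Theorem 2(2).

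**Source of the extra factor $m$.** Consider Hessian noise $X\mapsto XG$, the form taken by covariance error in a linear least-squares layer. A rank-two query contains off-diagonal blocks, and $e_i^\top(e_jz^\top)G=0$ for $i\ne j$. A rank-one query always sees this noise in full, since $p^\top(pz^\top)G=z^\top G$. Both lower bounds use it.

## 4 Memory analysis

Each projected derivative direction in ROSE has $n$ entries. The algorithm also stores $(v,A)$ at the indices $\pi_l\lfloor k/\pi_l\rfloor$ for $l\ge1$. The periods begin $1,2,8,32,512,131072$ and eventually satisfy $\pi_{l+2}\ge2^{\pi_l}$. There are therefore $\mathcal O(\log^*K)$ checkpoints, where $\log^*$ is the iterated logarithm.

These checkpoints are full-size, so we do not claim lower total memory than BROS. They can be removed by estimating every $A^k$ directly from (3). By Lemmas 1 and 3, that variant uses $\mathcal O(m^3\varepsilon^{-2}\log^2(m/\varepsilon))$ queries.

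## 5 Conclusion and future work

The restriction $r\ge2$ in BROS reflects a real obstruction. Rank one adds a factor of at least order $m$ to the query complexity, and a squared logarithm to the cost of a single hypergradient. The $\varepsilon^{-2}$ rate for optimization survives. We leave open whether the factor $\log^2m$ in Theorem 1 is necessary. ROSE also probes far from its iterates on occasion and thus relies on global smoothness; it has not been tested on neural networks.

# Appendix

## A Related work

**Stochastic bilevel optimization.** BROS [1] is the closest work. It introduces the projected derivatives studied here and assumes $r\ge2$. The recursion in three variables comes from SOBA [7]. Our outer loop, with large batches and a projected auxiliary variable, is close to that of Pan and Yang [6]. Nested reference points appear in SNVRG [8], which evaluates one sample at two points. ROSE uses independent samples, and its saving comes from shortening a singular integral.

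**Strain, rotation and minors.** Minors are the classical null Lagrangians [9]. Recovering rotation from strain underlies Korn's inequality and the integral formulas for functions of bounded deformation [10]. Lemma 2 is an elementary polar-coordinate version of this principle. The failure of such estimates in $L^1$ and $L^\infty$ is also classical [11, 12], and logarithmic cutoffs of polynomials are the standard examples in $L^\infty$. The dyadic identity behind (4) is the one used in Marchaud's inequality [13].

**Lower bounds.** Hidden chains with smooth progress indicators come from [14, 15]. Passing the active link through a bounded coupling with one lower-level coordinate follows [5, 6], whose bounds concern gradient-only oracles. Information inequalities for adaptively restricted gradients appear in [16]. Our instances must additionally withstand every adaptively chosen rank-one Hessian query.

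## B Multilayer problems

Suppose the layers are $Y_\ell\in\mathbb R^{m_\ell\times n_\ell}$ and a query uses one unit vector per layer. Pad all layers to $m=\max_\ell m_\ell$ rows, add $\frac\mu2\|\cdot\|^2$ on the padding to $g$, and concatenate the layers horizontally.

A query $p$ to this single matrix is simulated by one multilayer query. In each layer, use the normalized truncation of $p$ (any unit vector if it is zero). Then rescale the inputs and outputs by the norms of the truncations, which are at most one. Our upper bounds do not depend on $n$, so they hold for any number of layers.

## C Theoretical analysis

### C.1 Proof roadmap

- **Step 1 (estimators).** Lemma 2 expresses rotation through strain and yields Lemma 1.
- **Step 2 (convergence).** Lemma 3 bounds the movement of the iterates by the estimation errors. Lemma 4 bounds those errors by the movement. Section C.3 combines them.
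- **Step 3 (lower bounds).** Section C.4 hides a sum of minors behind a logarithmic cutoff. Section C.5 chains together matrices of small spectral norm.

We use standard consequences of Assumption 1 [1, Lemmas 2 and 7]. The maps $Y^*,Z^*,\nabla\Phi$ are $C$-Lipschitz, $\|Z^*\|\le R$, and

$$
\|D_x-\nabla\Phi(x)\|\le C\bigl(\|Y-Y^*(x)\|+\|Z-Z^*(x)\|\bigr). \tag{5}
$$

### C.2 Supporting lemmas

**Lemma 2 (Rotation from strain).** *For $i\ne j$ and $s>0$, the function $\Omega=\Omega_u^{ij}$ satisfies*

$$
\Omega'(s)=\frac2s\,\mathbb E_\varphi E_{u+spz_j^\top}(p,p'),\qquad \bigl\|E_u(e_i,e_j)+\Omega(s)-B_u(e_i,e_j)\bigr\|\le Ls.
$$

*Proof.* Abbreviate $B=B_{u+spz_j^\top}$. The function $p^\top\nabla_Yg(u+spz_j^\top)$ is periodic in $\varphi$, so its derivative has mean zero. Since $dp/d\varphi=p'$, this gives

$$
\Omega(s)=-\mathbb E_\varphi B(p,p'). \tag{6}
$$

Differentiating the definition of $\Omega$ gives $s\Omega'(s)=\mathbb E_\varphi B(p',p)-\Omega(s)$. Together with (6), this proves the first claim.

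Replacing $B$ by $B_u$ in (6) changes the right side by at most $Ls$. The second claim follows because

$$
-\mathbb E_\varphi B_u(p,p')=\tfrac12\bigl(B_u(e_i,e_j)-B_u(e_j,e_i)\bigr).\qquad\square
$$

*Proof of Lemma 1.*

**Step 1: the local estimator.** For row vectors $w_{ij}$, Cauchy–Schwarz gives

$$
\Bigl\|\sum_{i,j}\rho_je_iw_{ij}\Bigr\|\le m\|Z\|\max_{i,j}\|w_{ij}\|. \tag{7}
$$

Put $\mathcal G_S(u)=\sum_{i\ne j}\rho_je_i\Omega_u^{ij}(S)$. Given $i\ne j$, Lemma 2 shows that the bracket in (2) has mean $E_u(e_i,e_j)+\Omega(\delta)-\Omega(S)$. Hence

$$
\bigl\|\mathbb E\,\mathrm{Loc}_{\delta,S}(u,Z)+\mathcal G_S(u)-\mathcal H(u)[Z]\bigr\|\le Lm\delta\|Z\|. \tag{8}
$$

Since $\mathbb E\rho_j^2=\|Z\|^2/m$, we also have

$$
\mathbb E\|\mathrm{Loc}_{\delta,S}(u,Z)\|^2\le Cm^3\|Z\|^2\log^2(eS/\delta). \tag{9}
$$

**Step 2: part 1.** The substitution $\varphi\mapsto\varphi+\pi$ shows that the last term of (3) has mean $\mathcal G_1(u)$. Given $i,j,\varphi$, we have $\mathbb E\|\widehat V_+-\widehat V_-\|^2\le4L^2+2\sigma^2$. Part 1 now follows from (8) and (9).

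**Step 3: changing $u$.** Let $\phi(s)=\mathcal H(u+sD)[Z]$, a bounded function. Telescoping $2^{-t}(\phi(2^t)-\phi(0))$ gives

$$
\phi(1)-\phi(0)=\sum_{t\ge0}2^{-t-1}\bigl(2\phi(2^t)-\phi(2^{t+1})-\phi(0)\bigr). \tag{10}
$$

A second difference of $\nabla_Yg$ with step $2^tD$ has norm at most $L4^t\|D\|^2$. By (7), the same second difference of $\mathcal G_S$ has norm at most

$$
Lm\|Z\|\,4^t\|D\|^2/S\le Lm\delta\|Z\|.
$$

By (8) and (10), the three local terms of (4) therefore estimate $\phi(1)-\phi(0)$ with bias at most $5Lm\delta\|Z\|$.

Moreover, $\log(eS/\delta)\le C(t+1)\log(e+\|D\|/\delta)$, and $\mathbb E(t+1)^2$ is finite. By (9), their sum has second moment at most $Cm^3\log^2(e+\|D\|/\delta)$.

**Step 4: changing $Z$.** Let $a=\|Z'-Z\|\le2R$. Apply part 1 to the last term of (4), and use

$$
a\log(e/\delta)=a\log(e/a)+a\log(a/\delta)\le1+2R\log(e+a/\delta).\qquad\square
$$

**Lemma 3 (Inexact recursion).** *Consider step 3 of Algorithm 1 with arbitrary estimates of $(D_x,D_Y,D_Z)$. Let $\eta_k$ be the norm of their joint error and let $s_k=\|v^{k+1}-v^k\|$. For a sufficiently small constant $\alpha>0$,*

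$$
\sum_{k<K}\bigl(\|\nabla\Phi(x^k)\|^2+s_k^2\bigr)\le C\Bigl(1+\sum_{k<K}\eta_k^2\Bigr).
$$

*Proof.* Put $h^k=\widehat D_x^k$, $a_k=\|Y^k-Y^*(x^k)\|$, $c_k=\|Z^k-Z^*(x^k)\|$ and $\theta=1-\mu/L$. Assumption 1 gives $\|I-\mathcal H/L\|\le\theta$ and

$$
\|D_Z^k-\mathcal H(u^k)[Z^k-Z^*(x^k)]\|\le Ca_k.
$$

The projection $\Pi$ is nonexpansive and fixes $Z^*(x^k)$. Since $Y^*$ and $Z^*$ are Lipschitz,

$$
a_{k+1}\le\theta a_k+C(\eta_k+\alpha\|h^k\|),\qquad c_{k+1}\le\theta c_k+C(a_k+\eta_k+\alpha\|h^k\|). \tag{11}
$$

Square these using $(\theta a+w)^2\le\theta a^2+w^2/(1-\theta)$, and sum over $k<K$. We obtain

$$
\sum(a_k^2+c_k^2)\le C\Bigl(1+\sum\eta_k^2+\alpha^2\sum\|h^k\|^2\Bigr), \tag{12}
$$

with $C$ independent of $\alpha$. For small $\alpha$, smoothness of $\Phi$ gives

$$
\sum\|\nabla\Phi(x^k)\|^2+\frac12\sum\|h^k\|^2\le\frac{2\Delta}\alpha+\sum\|h^k-\nabla\Phi(x^k)\|^2.
$$

By (5), the last sum obeys a bound of the form (12). Fix $\alpha$ small enough to absorb its term $C\alpha^2\sum\|h^k\|^2$. The sums of $\|\nabla\Phi(x^k)\|^2$, $\|h^k\|^2$, $a_k^2$ and $c_k^2$ are then all at most $C(1+\sum\eta_k^2)$. Finally, $s_k\le\alpha\|h^k\|+C(a_k+c_k+\eta_k)$. $\square$

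**Lemma 4 (Checkpoint errors).** *In Algorithm 1, with $C$ independent of $b\ge1$,*

$$
\sum_{k<K}\mathbb E\eta_k^2\le CK\varepsilon+\frac Cb\sum_{k<K}\mathbb Es_k^2 .
$$

*Proof.* The sweeps contribute at most $CK\varepsilon$, so it suffices to treat the errors in $A^k$.

**Step 1: one increment.** For $k$ of level $l$, let $\zeta_k$ be the error in the increment $A^k-A^{k^-}$. Put

$$
\bar s_k^2=\frac1{\pi_{l+1}}\sum_{t=k^-}^{k-1}s_t^2.
$$

Then $\|v^k-v^{k^-}\|\le\pi_{l+1}\bar s_k$. Since $2^l\le\pi_{l+1}$,

$$
\log^2\bigl(e+\|v^k-v^{k^-}\|/\delta_l\bigr)\le C\log^2(m\pi_{l+1})\,(1+\bar s_k^2/\varepsilon).
$$

Apply Lemma 1(2) conditionally on the past. The choices of $\delta_l$ and $b_l$ give

$$
\mathbb E\|\zeta_k\|^2\le C4^{-l}\bigl(\varepsilon+\mathbb E\bar s_k^2/b\bigr). \tag{13}
$$

**Step 2: summation.** The error in $A^k$ is the sum of the $\zeta$'s along the chain $k,k^-,(k^-)^-,\dots$, stopped before $0$. The levels along a chain are distinct. By Cauchy–Schwarz, the squared error is at most the sum of $2^{l+1}\|\zeta\|^2$ along the chain.

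An index of level $l$ belongs to at most $\pi_l$ chains. Thus

$$
\sum_{k<K}\|A^k-\mathcal H(u^k)[Z^k]\|^2\le\sum_l2^{l+1}\pi_l\sum_{k<K\text{ of level }l}\|\zeta_k\|^2.
$$

There are at most $K/\pi_l$ indices of level $l$. Each $t$ lies in at most $\pi_{l+1}/\pi_l$ of their intervals $[k^-,k)$, so the sum of $\pi_l\bar s_k^2$ over level $l$ is at most $\sum_{t<K}s_t^2$. Insert (13) and sum the geometric series in $l$. $\square$

### C.3 Main convergence theorem

*Proof of Theorem 1.* Each $\mathbb Es_k^2$ is finite, by induction on $k$ using (13) and Lemma 3. Combine Lemmas 3 and 4, and choose $b$ large enough to absorb $\sum\mathbb Es_k^2$. This gives

$$
\mathbb E\|\nabla\Phi(\hat x)\|^2\le C(1/K+\varepsilon)\le C\varepsilon.
$$

Since $\log\pi_{l+1}\le C\pi_l^{1/3}$, the number of queries is at most

$$
Km\Bigl\lceil\frac m\varepsilon\Bigr\rceil+18\sum_l\frac{Kb_l}{\pi_l}\le\frac{Cm^3\log^2m}{\varepsilon^2}\sum_l4^l\pi_l^{-1/3}.
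$$

The series converges because $\pi_{l+1}/\pi_l\to\infty$. $\square$

*Proof of Theorem 2(1).* Keep $x=0$ by taking $\alpha=0$, and let $\bar\theta=(1+\theta)/2$. At iteration $k$, use $\lceil m\bar\theta^{-2k}\rceil$ sweeps. With $\delta=\bar\theta^k/m$, let $A^k$ be the mean of $\lceil m^3\bar\theta^{-2k}\log^2(e/\delta)\rceil$ copies of $\mathrm{Hvp}_\delta(u^k,Z^k)$.

Lemma 1(1) gives $\mathbb E\eta_k^2\le C\bar\theta^{2k}$. Taking $L^2$ norms in (11) then gives $\mathbb E(a_k^2+c_k^2)\le C\bar\theta^{2k}$. By (5), $\widehat D_x^k$ estimates $\nabla\Phi(0)$ with mean-square error at most $C\bar\theta^{2k}$. Stop when this bound reaches $\varepsilon$. The costs grow geometrically, and their sum has the stated order. $\square$

*Proof of Proposition 1.* Draw $(i,j)$ uniformly and query a plane containing $e_i$ and $e_j$. If $\widehat{\mathcal H}$ is the underlying full-space sample, the answer determines

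$$
m^2e_ie_i^\top\widehat{\mathcal H}[e_je_j^\top Z].
$$

This is unbiased for $\mathcal H[Z]$. Its second moment is

$$
m^2\sum_j\mathbb E\|\widehat{\mathcal H}[e_je_j^\top Z]\|^2\le m^2(L^2+\sigma^2)\|Z\|^2.
$$

Hence $Cm^2/\varepsilon$ queries achieve $\mathbb E\eta_k^2\le\varepsilon$. Apply Lemma 3 for stationarity and the preceding proof for a hypergradient. $\square$

### C.4 A hard family for one hypergradient

In both lower bounds we draw an instance at random, so we may fix the algorithm's seed. The algorithm receives the projected operators in full. We use the chain rule and the data-processing inequality for Kullback–Leibler (KL) divergence. All noises introduced below are independent.

The projection of a self-adjoint operator $\mathcal M$ along $p$ is the symmetric matrix $\mathcal M|_p$ defined by $a^\top\mathcal M|_p\,b=\langle pa^\top,\mathcal M[pb^\top]\rangle$.

*Column noise* on a set of $n_0$ columns is the operator $X\mapsto XG$. On those columns $G=(\Xi+\Xi^\top)/(2\sqrt{n_0})$ with $\Xi$ standard Gaussian, and $G$ is zero elsewhere. It satisfies $\mathbb E\|XG\|^2\le\|X\|^2$, and its projection along every $p$ is $G$. For symmetric $S$ supported on these columns, $S+G$ is a fixed function of $\Xi+\sqrt{n_0}S$. For two such matrices it follows that

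$$
\mathrm{KL}(S+G\,\|\,S'+G)\le\tfrac{n_0}2\|S-S'\|^2. \tag{14}
$$

Fix a smooth $\psi$ equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $\psi'<0$ on $(1,2)$.

*Proof of Theorem 2(2).* Let $n=2m$, $\tau=6\sqrt\varepsilon\,m^{-3/2}$ and $J=\lfloor\frac13\log_2(1/\tau)\rfloor$. We take $\varepsilon$ sufficiently small in terms of $m$.

**Step 1: invisible quadratics.** Let $I_0=[I_m,0]$ and $U=[0,\Sigma]$, where $\Sigma\in\{\pm1\}^{m\times m}$ is uniform. Define

$$
q_U(Y)=\bigl\langle\langle Y,I_0\rangle Y-YI_0^\top Y,\;U\bigr\rangle.
$$

This form is linear in $U$ and vanishes on rank-one matrices, so $\nabla^2q_U|_p=0$ for all $p$. Its gradient is

$$
\nabla q_U(Y)=\langle Y,U\rangle I_0+\langle Y,I_0\rangle U-UY^\top I_0-I_0Y^\top U. \tag{15}
$$

In particular, $\nabla^2q_U[I_0]=(m-1)U$.

**Step 2: the cutoff.** Let

$$
\nu(Y)=\frac1m\operatorname{tr}(I+YY^\top)^{1/2}-1,\qquad \chi(Y)=\frac1J\sum_{l=J+1}^{2J}\psi\bigl(\nu(2^lY)\bigr).
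$$

The function $\nu=\frac1m\|[I,Y]\|_*-1$ is smooth and convex, and $\nu(0)=0$. Its gradient $\frac1m(I+YY^\top)^{-1/2}Y$ has spectral norm at most $1/m$. Concavity of the trace of the square root gives

$$
\nu(Y+X)\le\nu(Y)+\langle\nabla\nu(Y),X\rangle+\|X\|^2/(2m),
$$

so $\|\nabla^2\nu\|\le1/m$. Also, $\nu(Y)\le2$ implies $\|Y\|_*\le3m$.

Convexity gives $\nu(2Y)\ge2\nu(Y)$. Thus at most one summand of $\chi$ has nonzero derivatives at any $Y$. If its index is $l$, then

$$
\|Y\|_*\le3m2^{-l},\qquad\|\nabla\chi\|_{\rm op}\le\frac{C2^l}{Jm},\qquad\|\nabla^2\chi\|\le\frac{C4^l}{Jm}.
$$

Consequently, at every $Y$,

$$
\|Y\|_*\|\nabla\chi\|_{\rm op}\le C/J,\qquad\|Y\|_*^2\|\nabla^2\chi\|\le Cm/J. \tag{16}
$$

**Step 3: the instance.** For $x\in\mathbb R^{m\times n}$, set

$$
f=\tfrac12\|x\|^2+\langle I_0,Y\rangle/\sqrt m,\qquad g=\tfrac12\|Y-x\|^2+\tau\chi(Y)q_U(Y).
$$

The perturbation equals $\frac\tau J\sum_l4^{-l}\phi_U(2^lY)$, where $\phi_U=\psi(\nu)q_U$ is smooth and compactly supported. Its first, second and third derivatives are therefore bounded by

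$$
C_m\tau2^{-J},\qquad C_m\tau,\qquad C_m\tau4^J\le C_m\tau^{1/3}.
$$

Since $\chi=1$ near zero, $Y^*(0)=0$ and $\Phi(0)=0$. The gradient bound gives $\|Y^*(x)-x\|\le\frac12$, so $\Phi\ge-1$. Hence Assumption 1 holds, and

$$
\nabla\Phi(0)=(I+\tau\nabla^2q_U)^{-1}\Bigl[\frac{I_0}{\sqrt m}\Bigr]=\frac{I_0-\tau(m-1)U}{\sqrt m}+\text{a term of norm at most }C_m\tau^2. \tag{17}
$$

The full-space oracle returns $\nabla f$ and $\mathcal J$ exactly. It adds $\mathcal N(0,\frac1{mn})$ noise to each entry of $\nabla_Yg$. To $\mathcal H$ it adds column noise on all columns and the operator $\xi\nabla^2\chi/\|\nabla^2\chi\|$, where $\xi\sim\mathcal N(0,1)$ and $0/0=0$. This is a standard instance.

**Step 4: information in one query.** The answer to $(u,p)$ is a known function of three independent quantities: the noisy lower gradient,

$$
\tau q_U\|\nabla^2\chi\|+\xi,\qquad\text{and}\qquad\tau(aw_U^\top+w_Ua^\top)+G,
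$$

where $a=(\nabla\chi)^\top p$ and $w_U=(\nabla q_U)^\top p$.

Flipping one sign changes $U$ by $\pm2M$, where $M$ is a matrix unit. The definition of $q_U$ gives $\sum_Mq_M(Y)^2\le4\|Y\|_*^4$. Summed over all matrix units, the squared norms of the four terms of $w_M$ in (15) are at most

$$
\|Y\|^2,\qquad n\|Y\|_*^2,\qquad\|Y\|^2,\qquad n\|Y\|^2.
$$

Hence $\sum_M\|w_M\|^2\le16n\|Y\|_*^2$. By (14) and (16), the KL divergences of one answer, summed over all $m^2$ flips, total at most

$$
C_m\tau^24^{-J}+C\tau^2\|Y\|_*^4\|\nabla^2\chi\|^2+Cn^2\tau^2\|Y\|_*^2\|\nabla\chi\|_{\rm op}^2\le\frac{Cm^2\tau^2}{J^2}.
$$

**Step 5: Assouad's argument.** This bound holds for every query. After $t$ adaptive queries, the KL divergence between transcripts, averaged over $U$ and the flipped sign, is therefore at most $Ct\tau^2/J^2$.

If $t\le cJ^2/\tau^2$, Pinsker's and Jensen's inequalities bound the average total variation distance by $\frac12$. Any estimator $\widehat U$ then gets at least a quarter of the signs wrong in expectation. Thus $\mathbb E\|\widehat U-U\|^2\ge m^2/4$. Apply this to $\widehat U=(I_0-\sqrt m\,\hat h)/(\tau(m-1))$. By (17),

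$$
\bigl(\mathbb E\|\hat h-\nabla\Phi(0)\|^2\bigr)^{1/2}\ge\tfrac14\tau m^{3/2}-C_m\tau^2>\sqrt\varepsilon.
$$

Finally, $J^2/\tau^2\ge cm^3\varepsilon^{-1}\log^2(1/\varepsilon)$. $\square$

### C.5 A hard family for optimization

*Proof of Theorem 3.* Let $\lambda=9\sqrt\varepsilon$. By hypothesis, $\lambda$ is at most $1/m$ and smaller than a suitable absolute constant. For small absolute constants $c_0,c_1$, put

$$
T=\lfloor c_0\lambda^{-2}\rfloor,\qquad t_0=\lfloor c_1m^3\lambda^{-2}\rfloor.
$$

The block width $N\ge m$ will be taken large at the end.

**Step 1: a packing.** There is a set $\mathcal U\subset\mathbb R^{m\times N}$ with $|\mathcal U|\ge\frac12e^{mN/8}$ such that, for distinct $U,U'\in\mathcal U$,

$$
\|U\|=1,\qquad\|U\|_{\rm op}\le6/\sqrt m,\qquad\|U-U'\|\ge1.
$$

Indeed, comparison with a Gaussian matrix bounds the expected spectral norm of a uniform sign matrix by $\sqrt{\pi/2}(\sqrt m+\sqrt N)$. At least half of all sign matrices therefore have spectral norm at most $6\sqrt N$. By Hoeffding's inequality, a Hamming ball of radius $mN/4$ has measure at most $e^{-mN/8}$. Select greedily and divide by $\sqrt{mN}$.

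Draw $U_1,\dots,U_T$ independently and uniformly from $\mathcal U$.

**Step 2: gates.** Write $x=(x_1,\dots,x_T)$ with $x_i\in\mathbb R^{m\times N}$, and let $d_i=\|x_i-U_i\|$. Define

$$
\gamma_i=1-\psi(20d_i-4),\qquad\Gamma_i(x)=\bigl(1-\psi(20d_i-5)\bigr)\,\psi\Bigl(1+\sum_{j<i}\gamma_j^2\Bigr).
$$

Call $i$ *active* if $\Gamma_i\ne0$. In that case $d_i>0.3$ and $\gamma_i=1$, so no later index is active. Thus at most one index is active. Wherever $\Gamma_i=0$, all its derivatives vanish too.

The first three derivatives of $\Gamma_i$ are bounded by an absolute constant. To see this, note that $\sum_{j<i}\gamma_j^2$ has block-diagonal second and third derivatives with bounded blocks. Its squared gradient norm is at most $C\sum_{j<i}\gamma_j^2$, which is at most $C$ when $i$ is active.

**Step 3: the instance.** Write $Y=[W,V_1,\dots,V_T]$ with $W\in\mathbb R^{m\times m}$ and $V_i\in\mathbb R^{m\times N}$. Put $\iota x=[0,x_1,\dots,x_T]$. The linear functional $w(Y)=\operatorname{tr}W/\sqrt m$ has norm one.

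Fix a smooth $\ell$ with $\ell(a)=a$ on $[-2,2]$, $0\le\ell'\le1$, and $\ell'$ compactly supported. For an absolute constant $\Lambda$ chosen in Step 4, define

$$
F(x)=\tfrac12\|x\|^2-\Lambda\sum_i\psi(5d_i),\qquad\Psi(x,Y)=\ell(w(Y))\sum_i\Gamma_i(x)\,\ell(\langle U_i,V_i\rangle),
$$

$$
f=\lambda^2F(x/\lambda)+w(Y),\qquad g=\tfrac12\|Y-\iota x\|^2+\lambda^3\Psi(x/\lambda,Y/\lambda).
$$

The Hessian of $F$ and the first three derivatives of $\Psi$ are bounded by absolute constants. This gives the smoothness and strong convexity in Assumption 1.

Let $y(x)=Y^*(\lambda x)/\lambda$. Optimality reads $y=\iota x-\lambda\nabla_Y\Psi(x,y)$. Therefore $\|y-\iota x\|\le C\lambda$ and, by differentiation, $\|\nabla y-\iota\|\le C\lambda$. Also,

$$
\Phi(\lambda x)=\lambda^2\bigl(F(x)-w(\nabla_Y\Psi(x,y(x)))\bigr).
$$

Since $F(0)=0$ and $F\ge-\Lambda T$, we have

$$
\Phi(0)-\inf\Phi+\|Y^*(0)\|^2\le\lambda^2(\Lambda T+C)\le1
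$$

for small $c_0$. Finally, put $\beta(x)=w(\nabla_Y\Psi(x,\iota x))=\sum_i\Gamma_i(x)\ell(\langle U_i,x_i\rangle)$. The chain rule gives

$$
\bigl\|\nabla\Phi(\lambda x)-\lambda\nabla(F-\beta)(x)\bigr\|\le C\lambda^2. \tag{18}
$$

**Step 4: stationarity requires every block.** Suppose some $d_i>\frac14$, and take the first such $i$.

If $d_i\le0.35$, then $|\psi'(5d_i)|\ge c$ and $\|\nabla_{x_i}F\|\ge c\Lambda-2$. Choose $\Lambda$ so that this exceeds $1+\sup\|\nabla\beta\|$.

If $d_i>0.35$, then $\Gamma_i=1$ under small changes of $x_i$. Hence

$$
\nabla_{x_i}(F-\beta)=x_i-\ell'(\langle U_i,x_i\rangle)U_i+a(x_i-U_i),\qquad a=-5\Lambda\psi'(5d_i)/d_i\ge0.
$$

For $\|x_i\|\le2$ this equals $(1+a)(x_i-U_i)$. For $\|x_i\|>2$ we have $a=0$, and its norm is at least one.

In all cases $\|\nabla(F-\beta)\|\ge0.35$. By (18),

$$
\max_id_i>\tfrac14\quad\Longrightarrow\quad\|\nabla\Phi(\lambda x)\|\ge\lambda/4. \tag{19}
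$$

**Step 5: the oracle.** From now on, gates and distances are evaluated at $x/\lambda$, where $x$ is the query point. The oracle returns $\nabla f$ exactly. If no index is active, all its answers are exact. If $i$ is active, consider the $n_0=m+N$ columns of $W$ and $V_i$. The full-space oracle adds:

- independent $\mathcal N(0,\frac1{mn_0})$ noise to the entries of $\nabla_Yg$ in these columns;
- column noise on these columns to $\mathcal H$;
- the map $X\mapsto\langle\Xi,X\rangle\nabla\Gamma_i/\|\nabla\Gamma_i\|$ to $\mathcal J$, where $\Xi$ is standard Gaussian and $0/0=0$.

These noises satisfy the variance bounds of Assumption 2, which concern each fixed direction, as in [1].

Let $\phi(Y)=\ell(w(Y))\ell(\langle U_i,V_i\rangle)$. Its two linear arguments have gradients of spectral norm at most $6/\sqrt m$. For every unit $p$,

$$
\|p^\top\nabla\phi\|\le C/\sqrt m,\qquad\bigl\|\nabla^2\phi|_p\bigr\|\le C/m.
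$$

The active term of $g$ contributes $\lambda^2\Gamma_i\nabla\phi$ to the gradient, $\lambda\Gamma_i\nabla^2\phi$ to $\mathcal H$, and $\lambda\nabla\Gamma_i\otimes\nabla\phi$ to $\mathcal J$. Delete these contributions while keeping the noise. By (14), the KL divergence between the original and modified rank-one answers is at most

$$
C\bigl(N\lambda^4+N\lambda^2/m^2+\lambda^2/m\bigr)\le CN\lambda^2/m^2. \tag{20}
$$

**Step 6: a sequential experiment.** Count the output as one more query, and suppose there are at most $Tt_0/2$ queries in total. A query *hits* $i$ if $d_i<\frac12$. For a given query, at most one value of $U_i$ produces a hit.

Define the *stage-$s$ oracle* by replacing $d_j$ with the constant $1$ for all $j\ge s$. It agrees with the true oracle on queries that hit no $j\ge s$. It does not depend on $U_{s+1},\dots,U_T$. It depends on $U_s$ only through the three contributions of Step 5 with $i=s$.

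Run the algorithm with a counter that starts at $s=1$. When a query arrives, increase $s$ by one if the query hits $s$. Then answer with the stage-$s$ oracle.

This run can be coupled to agree with the true run until a query hits an index larger than the counter value at its arrival. The matrices with such indices are uniform and independent of the history. The runs therefore disagree with probability at most $T^2t_0/|\mathcal U|$, which is at most $\frac14$ for large $N$.

**Step 7: most stages are long.** Call a stage *short* if it ends within the next $t_0$ queries after it begins. Condition on the history when stage $s$ begins and on $U_1,\dots,U_{s-1}$. The matrix $U_s$ is still uniform.

Continue for $t_0$ answers with the stage-$s$ oracle, ignoring hits. Let $\mathbb P$ be the joint law of $U_s$ and these answers. Let $\mathbb Q$ be the same law with the contributions of index $s$ deleted. Let $\mathcal E$ be the event that one of the next $t_0$ queries hits $s$.

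Under $\mathbb Q$, the queries are independent of $U_s$, so $\mathbb Q(\mathcal E)\le t_0/|\mathcal U|$. By (20), $\mathrm{KL}(\mathbb P\|\mathbb Q)\le Cc_1mN$. Data processing gives

$$
\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(|\mathcal U|/t_0)}\le\frac14
$$

for small $c_1$ and large $N$. The expected number of short stages is thus at most $T/4$.

Completing all $T$ stages within $Tt_0/2$ queries requires at least $T/2$ short stages. By Markov's inequality, this has probability at most $\frac12$. If the coupling in Step 6 holds and the output hits $T$, then all stages have been completed. Hence, in the true run, the output misses $T$ with probability at least $\frac14$. By (19),

$$
\mathbb E\|\nabla\Phi(\hat x)\|^2\ge\lambda^2/64>\varepsilon.
$$

Since $Tt_0/2-1\ge cm^3\varepsilon^{-2}$, the theorem follows. $\square$
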